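\documentclass[11pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Poin}{\mathrm{Poin}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf The Free Poincar\'e Constant and the Diameter of the Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the Poincar\'e inequality built on the noncommutative derivative, Ledoux and Popescu showed that a probability measure on $\R$ whose support has diameter $0<d<\infty$ has spectral gap at least $2/d^{2}$. We prove that this bound has the right order for every such measure: the gap is at most $8\sqrt2\,e^{\pi/4}/d^{2}=24.81\ldots/d^{2}$. It vanishes when the support is unbounded. An explicit measure has gap $24.35\ldots/d^{2}$, so our constant is within two percent of the best one, and the semicircular law, with gap $16/d^2$, is not extremal. For bounded self-adjoint tuples in a tracial von Neumann algebra, we show that the gap alone implies a Khintchine inequality in operator norm with operator coefficients. We also show that the gap is determined, up to constants independent of the number of variables, by the spectral diameters of Lipschitz polynomials in free copies of the tuple.
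\end{abstract}

\section{Introduction}

A probability measure $\mu$ on $\R^{n}$ satisfies the classical Poincar\'e inequality with constant $\rho>0$ if, for all smooth and compactly supported $\phi$,
\[\tag{$P(\rho)$}
\rho\,\var_{\mu}(\phi)\le\int|\nabla\phi|^{2}d\mu .
\]
What this says about the size of $\mu$ is well understood. By a theorem of Gromov and Milman \cite{GM}, $1$-Lipschitz functions have exponential tails on the scale $\rho^{-1/2}$, and the exponential distribution shows that no faster decay can be expected. Conversely, Gozlan, Roberto and Samson \cite{GRS} proved that concentration of all the product measures $\mu^{\otimes N}$, uniformly in $N$, gives back a Poincar\'e inequality.

In free probability the gradient is replaced by the noncommutative derivative $D\phi(x,y)=\frac{\phi(x)-\phi(y)}{x-y}$, with $D\phi(x,x)=\phi'(x)$. The resulting inequality goes back to Voiculescu (see \cite{Da}) and Biane \cite{Bi03}. For a probability measure $\mu$ on $\R$ it reads
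\begin{equation}\label{e:P}
\rho\,\var_{\mu}(\phi)\le\En_{\mu}(\phi):=\iint|D\phi(x,y)|^{2}\mu(dx)\mu(dy),\qquad\phi\in C_{0}^{1}(\R),
\end{equation}
and we write $\Poin(\mu)\in[0,\infty]$ for the supremum of the admissible $\rho$. This is the second of the two free Poincar\'e inequalities considered by Ledoux and Popescu in \cite{LP}. The first, developed in \cite{LP2}, will not concern us. In \cite[Section 8]{LP} they proved that if the support of $\mu$ has diameter $0<d(\mu)<\infty$, then
\begin{equation}\label{e:LP}
\frac{2}{d^{2}(\mu)}\le\Poin(\mu)\le\frac{1}{\var(\mu)} .
\end{equation}
Equality holds on the left exactly for two-point measures, and on the right, as found by Biane, exactly for semicircular laws.

The ratio of the two sides of \eqref{e:LP} can be arbitrarily large. The later work known to us compares the constant with the variance. C\'ebron, Fathi and Mai \cite{CFM} made Biane's characterization quantitative, and Diez \cite{Di} showed that under a nonnegative curvature assumption the covariance gives the right order, in any number of variables. The left side of \eqref{e:LP} comes from the crude estimate $|x-y|\le d(\mu)$. The classical picture suggests that it should be far from the truth for measures with thin tails, and that enough decay should be a substitute for compact support.

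We show that neither is the case. A measure with unbounded support never satisfies \eqref{e:P} with $\rho>0$, and whenever $0<d(\mu)<\infty$,
\begin{equation}\label{e:main}
\Poin(\mu)\le\frac{8\sqrt2\,e^{\pi/4}}{d^{2}(\mu)}=\frac{24.81\ldots}{d^{2}(\mu)} .
\end{equation}
Thus there is no measure for which the lower bound of Ledoux and Popescu can be improved by a factor of $12.5$, whatever regularity or convexity is assumed. Read the other way, \eqref{e:main} is a theorem of Bonnet-Myers type whose only hypothesis is a spectral gap.

The natural guess for the best constant in \eqref{e:main} is $16$, the value for the semicircular law. It is wrong. The probability measure on $[-1,1]$ with density proportional to $(1-x^{2})^{3/2}/(1+x^{2})$ satisfies
\begin{equation}\label{e:ex}
\Poin(\mu)\,d^{2}(\mu)=\frac{16}{4\sqrt2-5}=24.35\ldots
\end{equation}
We do not determine the best constant, but \eqref{e:main} and \eqref{e:ex} locate it within two percent. Near the equality case on the right of \eqref{e:LP} we do get an exact answer. If $\mu_{n}$ are centered with variance $1$ and $\Poin(\mu_{n})\to1$, their supports may reach $\pm4/\sqrt3$ in the limit, and no further.

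The second part of the paper concerns tuples $X=(X_{1},\dots,X_{n})$ of bounded self-adjoint operators, not all scalar, in a tracial von Neumann algebra. For centered $X_{i}$ and arbitrary bounded self-adjoint coefficients $a_{i}$, we prove that
\begin{equation}\label{e:Kh}
\Big\|\sum_{i}a_{i}\otimes X_{i}\Big\|\le\frac{1+\pi/2}{\sqrt{\Poin(X)}}\,\Big\|\sum_{i}a_{i}^{2}\Big\|^{1/2},
\end{equation}
and that $1+\pi/2=2.57\ldots$ cannot be lowered below $5/2$. For semicircular systems, with constant $2$, this is the inequality of Haagerup and Pisier \cite{HP}. Here no freeness is assumed. We then give a free counterpart of the theorems of \cite{GM} and \cite{GRS}. If $\Delta(X)$ is the supremum of the spectral diameters of $1$-Lipschitz self-adjoint polynomials in free copies of $X$ (Definition \ref{d:1}), then
\begin{equation}\label{e:conc}
\frac{16}{\Delta^{2}(X)}\le\Poin(X)\le\frac{8\sqrt2\,e^{\pi/4}}{\Delta^{2}(X)},
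\end{equation}
and the constant $16$ is sharp.

The closest earlier results are of two kinds. A spectral gap alone is known to give exponential tails, or $L^{p}$ bounds that grow with $p$, for random matrices \cite{ABY}, \cite{HT} and for quantum Markov semigroups \cite{JW}. For free difference quotients, Diez and Wirth \cite{DW} obtained dimension free bounds in operator norm, including ultracontractivity, assuming Lipschitz conjugate variables and positive curvature. To our knowledge, operator norm bounds have not been derived from the gap alone. What makes them possible is that the noncommutative derivative of a resolvent is its tensor square. The energy of a resolvent is therefore the fourth power of its $L^{2}$ norm, while its variance is only quadratic.

Section \ref{s:supp} locates the support of a measure with a spectral gap, and Section \ref{s:diam} proves \eqref{e:main}. The examples are computed in Section \ref{s:ex}. Sections \ref{s:kh} and \ref{s:conc} contain the proofs of \eqref{e:Kh} and \eqref{e:conc}.

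\section{Poincar\'e Inequality and the Support}\label{s:supp}

Inequality \eqref{e:P} extends to all bounded complex $C^{1}$ functions with bounded derivative. Indeed, one may treat real and imaginary parts separately, multiply by cutoffs $\chi(x/R)$ and use dominated convergence. For compactly supported $\mu$ it is enough to check \eqref{e:P} on real polynomials. A dilation by $c$ divides $\Poin(\mu)$ by $c^{2}$.

For $z\in\C$ set
\[
r_{z}(y)=\frac{1}{z-y},\qquad q_{\mu}(z)=\int\frac{\mu(dy)}{|z-y|^{2}}\in(0,\infty],
\]
and put $r_{\infty}=0$, $q_{\mu}(\infty)=0$. Since $Dr_{z}(x,y)=r_{z}(x)r_{z}(y)$, the sesquilinear form associated with $\En_{\mu}$ satisfies
\begin{equation}\label{e:sq}
\En_{\mu}(r_{z},r_{w})=\langle r_{z},r_{w}\rangle_{L^{2}(\mu)}^{2}\qquad\text{for }z,w\notin\supp(\mu).
\end{equation}
For a bounded open interval $I$, Fatou's lemma gives $\liminf_{\eta\downarrow0}\int_{I}\eta\,q_{\mu}(t+i\eta)dt\ge\pi\mu(I)$. Hence
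\begin{equation}\label{e:unb}
\sup\{q_{\mu}(z):\im z>0,\ |z-x|<\delta\}=\infty\qquad\text{for all }x\in\supp(\mu),\ \delta>0 .
\end{equation}

It is observed in \cite[Section 8]{LP} that $\Poin$ is upper semicontinuous under weak convergence. Our first result measures exactly the effect of a part of the support whose mass disappears in the limit.

\begin{theorem}\label{t:1}
Let $\mu$ be a probability measure on $\R$.
\begin{enumerate}
\item If the probability measures $\mu_{n}$ converge weakly to $\mu$ and $x_{n}\in\supp(\mu_{n})$ converge to $x\in\R\cup\{\infty\}$, then
\begin{equation}\label{e:t1}
\limsup_{n\to\infty}\Poin(\mu_{n})\le\min\{\Poin(\mu),\,2q_{\mu}(x)\}.
\end{equation}
\item If $x\in\R\setminus\supp(\mu)$ and $\mu_{\epsilon}=(1-\epsilon)\mu+\epsilon\delta_{x}$, then $\Poin(\mu_{\epsilon})$ converges to the right side of \eqref{e:t1} as $\epsilon\downarrow0$.
\end{enumerate}
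\end{theorem}

\begin{proof}
\begin{enumerate}
\item The bound by $\Poin(\mu)$ holds because $D\phi$ is bounded and continuous for each test function. Write $q=q_{\mu}(x)$ and suppose that the other bound fails. Passing to a subsequence, we have $\Poin(\mu_{n})\ge2\lambda$ for all $n$ and some $q<\lambda<\infty$. In particular $\mu$ has no atom at $x$.

If $x$ is finite, let $w_{k}=x+i/k$ and $\Omega_{k}=\{\im z>0,\ |z-x|<2/k\}$. If $x=\infty$, let $w_{k}=ik$ and $\Omega_{k}=\{\im z>0,\ |z|>k/2\}$. In both cases $r_{w_{k}}\to r_{x}$ in $L^{2}(\mu)$ by dominated convergence. Fix a large $k$. For all large $n$ we have $q_{\mu_{n}}(w_{k})<\lambda$, while $q_{\mu_{n}}$ is unbounded on $\Omega_{k}$ by \eqref{e:unb}. As $\Omega_{k}$ is connected, $q_{\mu_{n}}$ takes the value $\lambda$ there. Letting $k$ grow slowly with $n$, we obtain nonreal points $z_n$ with
\[
z_{n}\to x,\qquad q_{\mu_{n}}(z_{n})=\lambda .
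\]

We claim that for every bounded continuous $h$,
\begin{equation}\label{e:weak}
\int r_{z_{n}}h\,d\mu_{n}\longrightarrow\int r_{x}h\,d\mu .
\end{equation}
Let $\chi:\R\to[0,1]$ be continuous and equal to $1$ near $x$. The claim holds for $(1-\chi)h$, because $r_{z_{n}}\to r_{x}$ uniformly away from $x$. By the Cauchy-Schwarz inequality, $\chi h$ contributes at most $\|h\|_{\infty}(\lambda\int\chi\,d\mu)^{1/2}+o(1)$ to either side. Since $\int\chi\,d\mu$ can be made arbitrarily small, \eqref{e:weak} follows.

Now apply the Poincar\'e inequality for $\mu_{n}$ to $r_{z_{n}}-r_{w_{k}}$. With $c_{n,k}=\langle r_{z_{n}},r_{w_{k}}\rangle_{L^{2}(\mu_{n})}$, identity \eqref{e:sq} gives
\[
\lambda^{2}-2\,\re (c_{n,k}^{2})+q_{\mu_{n}}(w_{k})^{2}\ge2\lambda\Big(\lambda-2\,\re c_{n,k}+q_{\mu_{n}}(w_{k})-\Big|\int(r_{z_{n}}-r_{w_{k}})d\mu_{n}\Big|^{2}\Big).
\]
Let $n\to\infty$ and then $k\to\infty$. Both $c_{n,k}$ and $q_{\mu_{n}}(w_{k})$ tend to $q$, and the integral tends to $0$. We get $\lambda^{2}-q^{2}\ge2\lambda(\lambda-q)$, that is $(\lambda-q)^{2}\le0$, a contradiction.

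\item Only the lower bound remains. Let $0<\rho<\rho'<\min\{\Poin(\mu),2q_{\mu}(x)\}$, and let $\delta$ be the distance from $x$ to $\supp(\mu)$. Given a real test function $\phi$, subtract a constant so that $\int\phi\,d\mu=0$. From
$(\phi(x)-\phi(y))^{2}\ge(1-\sqrt\epsilon)\phi(x)^{2}-\phi(y)^{2}/\sqrt\epsilon$
we obtain
\[
\En_{\mu_{\epsilon}}(\phi)\ge\Big((1-\epsilon)^{2}\rho'-\frac{2\sqrt\epsilon}{\delta^{2}}\Big)\int\phi^{2}d\mu+2\epsilon(1-\epsilon)(1-\sqrt\epsilon)\,q_{\mu}(x)\,\phi(x)^{2}.
\]
For $\epsilon$ small enough, independently of $\phi$, this is at least $\rho\int\phi^{2}d\mu_{\epsilon}\ge\rho\,\var_{\mu_{\epsilon}}(\phi)$. \qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{c:1}
\begin{enumerate}
\item $\Poin(\mu)>0$ if and only if $\mu$ has compact support. Moreover,
\begin{equation}\label{e:pt}
\Poin(\mu)\le2q_{\mu}(x)\qquad\text{for every }x\in\supp(\mu).
\end{equation}
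\item If $\mu_{n}$ are centered with variance $1$ and $\Poin(\mu_{n})\to1$, then
\[
\limsup_{n\to\infty}\ \sup\{|x|:x\in\supp(\mu_{n})\}\le\frac{4}{\sqrt3},
\]
and equality holds for some such sequence.
\end{enumerate}
\end{corollary}

\begin{proof}
\begin{enumerate}
\item Compact support is sufficient by \eqref{e:LP}. The rest is \eqref{e:t1} with $\mu_{n}=\mu$.
\item Take $x_{n}\in\supp(\mu_{n})$ and a subsequence along which $\mu_{n}\to\mu$ and $x_{n}\to x\in\R\cup\{\infty\}$. The case $x=\infty$ of \eqref{e:t1} shows that the supports are eventually contained in a fixed interval. So $\mu$ is centered with variance $1$, and $\Poin(\mu)\ge1$. By the equality case in \eqref{e:LP}, $\mu$ is the semicircular law $\sigma$ on $[-2,2]$. For $|x|>2$ we have $2q_{\sigma}(x)=|x|/\sqrt{x^{2}-4}-1$, which is at least $1$ exactly when $|x|\le4/\sqrt3$. For equality, apply part 2 of Theorem \ref{t:1} to $\sigma$ and $x=4/\sqrt3$, and normalize the mean and variance. \qedhere
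\end{enumerate}
\end{proof}

\begin{remark}
The level sets $\{q_{\mu}=\lambda\}$ used above are those in Biane's description of the free convolution of $\mu$ with a semicircular law of variance $1/\lambda$ \cite{Bi97}.
\end{remark}

\section{Diameter Inequality}\label{s:diam}

By \eqref{e:pt}, the function $q_{\mu}$ must climb from $0$ at infinity to at least $\Poin(\mu)/2$ at each end of the support. We follow it inward from both sides at once. The Poincar\'e inequality then becomes a differential inequality, which can be integrated in closed form.

\begin{theorem}[Diameter inequality]\label{t:2}
For every compactly supported probability measure $\mu$ on $\R$ other than a point mass,
\[
\Poin(\mu)\,d^{2}(\mu)\le8\sqrt2\,e^{\pi/4}.
\]
\end{theorem}

\begin{proof}
By \eqref{e:LP} and a dilation we may assume that $\Poin(\mu)=2$. Let $[a,b]$ be the convex hull of the support and let $G(z)=\int r_{z}d\mu$, so that $G'=-q_{\mu}$ on $\R\setminus[a,b]$.

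On $(b,\infty)$ the function $q_{\mu}$ is smooth, has negative derivative and tends to $0$ at infinity. Its limit at $b$ is $q_{\mu}(b)$ by monotone convergence, and $q_{\mu}(b)\ge1$ by \eqref{e:pt}. The symmetric statements hold on $(-\infty,a)$. Thus for $u\in(0,1)$ there are unique points $w(u)<a$ and $z(u)>b$, depending smoothly on $u$, with
\[
q_{\mu}(z)=q_{\mu}(w)=u .
\]
Define
\[
\ell=z-w>b-a,\qquad s=\int\frac{\mu(dx)}{(z-x)(x-w)}=\frac{G(z)-G(w)}{z-w}>0 .
\]

Put $\alpha=-G(w)>0$ and $\beta=G(z)>0$. The function $\alpha r_{z}+\beta r_{w}$ has mean zero, and $\langle r_{z},r_{w}\rangle=-s$. By \eqref{e:sq}, the Poincar\'e inequality for this function is
\[
(\alpha^{2}+\beta^{2})u^{2}+2\alpha\beta s^{2}\ge2\big((\alpha^{2}+\beta^{2})u-2\alpha\beta s\big).
\]
Therefore $2\alpha\beta(s^{2}+2s)\ge(\alpha^{2}+\beta^{2})(2u-u^{2})\ge2\alpha\beta(2u-u^{2})$, which means that
\begin{equation}\label{e:circle}
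(1+s)^{2}+(1-u)^{2}\ge2 .
\end{equation}

Next, differentiating $s\ell=G(z)-G(w)$ in $u$ gives $(s\ell)'=-u\ell'$, or
\begin{equation}\label{e:ode}
\frac{\ell'}{\ell}=-\frac{s'}{s+u}.
\end{equation}
Since $\ell'<0$, we have $s'>0$. As $u\downarrow0$ we have $z\sim u^{-1/2}$, $w\sim-u^{-1/2}$ and $s\sim u$, so that
\begin{equation}\label{e:init}
s\to0\quad\text{and}\quad\ell^{2}s\to4 .
\end{equation}
As $u\uparrow1$, the limit of $s$ is at least $\sqrt2-1$ by \eqref{e:circle}. Hence the equation
\[
1+s=\cos\theta+\sin\theta
\]
defines $u$, and with it $\ell$, as a smooth function of $\theta\in(0,\pi/4)$. In this variable \eqref{e:circle} says that $1-u\ge\cos\theta-\sin\theta$, and so $0<s+u\le2\sin\theta$. By \eqref{e:ode},
\[
\frac{d}{d\theta}\log\ell^{2}=-\frac{2(\cos\theta-\sin\theta)}{s+u}\le1-\cot\theta .
\]
Consequently $\ell^{2}e^{-\theta}\sin\theta$ is nonincreasing. Its limit at $\theta=0$ is $4$, by \eqref{e:init}. Letting $\theta\uparrow\pi/4$ we find $(b-a)^{2}\le4\sqrt2\,e^{\pi/4}$, which is the claim since $\Poin(\mu)=2$.
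\end{proof}

\begin{remark}\label{r:2}
\begin{enumerate}
\item In particular, the two extreme points of a compactly supported equilibrium measure $\mu_{V}$ determine $\Poin(\mu_{V})$ within a factor of $4\sqrt2\,e^{\pi/4}<12.5$, whether or not $V$ is convex or the support is connected.
\item Letting $u\uparrow1$ in \eqref{e:circle} and undoing the dilation, we also get
\[
\Poin(\mu)\le2(1+\sqrt2)\int\frac{\mu(dx)}{(b-x)(x-a)} .
\]
This inequality is sharp. The measure $\nu_{2}$ of the next section gives equality, and this is the reason for choosing it.
\end{enumerate}
\end{remark}

\section{Two Nearly Extremal Measures}\label{s:ex}

To limit further improvements we need measures whose spectral gap is large and can be computed exactly. The measure $\nu_{2}$ below serves this purpose for Theorem \ref{t:2}, and $\nu_{1}$ will do so for \eqref{e:Kh}.

\begin{theorem}\label{t:3}
\begin{enumerate}
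\item The probability measure $\nu_{1}(dx)=\frac{2}{\pi}(1-x)\sqrt{1-x^{2}}\,dx$ on $[-1,1]$ has mean $-1/4$ and $\Poin(\nu_{1})=4$.
\item The probability measure
\[
\nu_{2}(dx)=\frac{2}{(4\sqrt2-5)\pi}\,\frac{(1-x^{2})^{3/2}}{1+x^{2}}\,dx\quad\text{on }[-1,1]
\]
has $\Poin(\nu_{2})=4/(4\sqrt2-5)$. Hence the constant in Theorem \ref{t:2} cannot be taken smaller than $16/(4\sqrt2-5)$.
\end{enumerate}
\end{theorem}

Both lower bounds come from one criterion. Its proof combines a ground state representation, in the manner of \cite{FLS}, with a special case of Carleson's formula for the Dirichlet integral \cite{Ca}. Let $N$ be the operator on $2\pi$-periodic functions given by $Ne^{ik\theta}=|k|e^{ik\theta}$, and for $0\le\kappa<1$ set
\[
\omega_{\kappa}(\theta)=\frac{2(1-\kappa^{2})}{|1+\kappa e^{2i\theta}|^{2}} .
\]

\begin{proposition}\label{p:1}
Let $\mu(dx)=p(x)dx$ be a probability measure on $[-1,1]$ such that $g(\theta)=p(\cos\theta)$, $0\le\theta\le\pi$, extends to an odd, $2\pi$-periodic, real analytic function. If
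\begin{equation}\label{e:gs}
Ng+\frac{\rho}{2\pi}\sin\theta=\omega_{\kappa}\,g
\end{equation}
for some $\rho>0$ and $0\le\kappa<1$, then $\Poin(\mu)\ge\rho$.
\end{proposition}

\begin{proof}
Let $\phi$ be a real polynomial, $\psi(\theta)=\phi(\cos\theta)$ and $v=\psi g$. Unless indicated otherwise, angles are integrated over $[-\pi,\pi]$. For smooth real periodic functions, expansion in Fourier series gives Douglas' formula
\[
\int f_{1}Nf_{2}\,d\theta=\frac{1}{2\pi}\iint\frac{(f_{1}(\theta)-f_{1}(\eta))(f_{2}(\theta)-f_{2}(\eta))}{2-2\cos(\theta-\eta)}\,d\theta d\eta .
\]
Applying it to the pairs $(v,v)$ and $(\psi^{2}g,g)$ and subtracting, we obtain
\[
\int(vNv-\psi^{2}gNg)\,d\theta=\frac{1}{2\pi}\iint\frac{(\psi(\theta)-\psi(\eta))^{2}g(\theta)g(\eta)}{2-2\cos(\theta-\eta)}\,d\theta d\eta .
\]
Since $\psi$ is even and $g$ is odd, we can fold the last integral onto $[0,\pi]^{2}$. The identity
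\[
\frac{1}{2-2\cos(\theta-\eta)}-\frac{1}{2-2\cos(\theta+\eta)}=\frac{\sin\theta\sin\eta}{(\cos\theta-\cos\eta)^{2}}
\]
then shows that the right side is $\En_{\mu}(\phi)/\pi$. Also $\int\phi^{2}d\mu=\frac12\int\psi^{2}g\sin\theta\,d\theta$. Thus, by \eqref{e:gs},
\begin{equation}\label{e:form}
\En_{\mu}(\phi)-\rho\int\phi^{2}d\mu=\pi\int(vNv-\omega_{\kappa}v^{2})\,d\theta .
\end{equation}

Write $v=\sum_{k\ge1}v_{k}\sin k\theta$ and consider the linear functional $\Lambda(\phi)=\sum_{k\ge0}(-\kappa)^{k}v_{2k+1}$. We claim that \eqref{e:form} is nonnegative when $\Lambda(\phi)=0$. The function
\[
U(\zeta)=\sum_{k\ge1}v_{k}\zeta^{k}-\sum_{k\ge1}(-\kappa)^{k}v_{2k}
\]
is holomorphic near the closed unit disc, and $v=\im U$ for $\zeta=e^{i\theta}$. Its even part is divisible by $\zeta^{2}+\kappa$, and so is its odd part when $\Lambda(\phi)=0$. Hence $U=Bh$, where $h$ is holomorphic near the closed disc and
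\[
B(\zeta)=\frac{\zeta^{2}+\kappa}{1+\kappa\zeta^{2}} .
\]
On the unit circle $|B|=1$ and $\zeta B'/B=\omega_{\kappa}$. Therefore
\[
2\int vNv\,d\theta=\int\zeta U'\,\overline{U}\,d\theta=\int\omega_{\kappa}|h|^{2}d\theta+\int\zeta h'\,\overline{h}\,d\theta .
\]
On the other hand $2v^{2}=|h|^{2}-\re (U^{2})$, and $\int\omega_{\kappa}U^{2}d\theta=\int\zeta B'Bh^{2}d\theta=0$ by the mean value property. Writing $h=\sum h_{k}\zeta^{k}$, we conclude that
\[
\int(vNv-\omega_{\kappa}v^{2})\,d\theta=\frac12\int\zeta h'\,\overline{h}\,d\theta=\pi\sum_{k\ge1}k|h_{k}|^{2}\ge0,
\]
as claimed.

For $\phi=1$ the left side of \eqref{e:form} is negative, so $\Lambda(1)\ne0$. Given any $\phi$, we may therefore choose $c\in\R$ with $\Lambda(\phi-c)=0$. Then $\En_{\mu}(\phi)\ge\rho\int(\phi-c)^{2}d\mu\ge\rho\,\var_{\mu}(\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:3}]
\begin{enumerate}
\item The mass and the mean follow from the first two moments of the semicircular law. Here $g=\frac{2}{\pi}\sin\theta-\frac1\pi\sin2\theta$, so $Ng+\frac{2}{\pi}\sin\theta=2g$. This is \eqref{e:gs} with $\rho=4$ and $\kappa=0$. The reverse inequality follows from \eqref{e:pt}, since
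\[
q_{\nu_{1}}(1)=\frac2\pi\int_{-1}^{1}\frac{1+x}{\sqrt{1-x^{2}}}\,dx=2 .
\]

\item Let $\rho=4/(4\sqrt2-5)$. Then $g=\frac{\rho}{2\pi}S$, where
\[
S=\frac{\sin^{3}\theta}{1+\cos^{2}\theta}=\frac{2\sin\theta}{1+\cos^{2}\theta}-\sin\theta .
\]
The total mass is $1$ because
\[
\int_{0}^{\pi}S\sin\theta\,d\theta=\int_{0}^{\pi}\Big(\cos^{2}\theta-3+\frac{4}{1+\cos^{2}\theta}\Big)d\theta=\pi\Big(2\sqrt2-\frac52\Big)=\frac{2\pi}{\rho}.
\]
Take $\kappa=3-2\sqrt2$. For $\zeta=e^{i\theta}$ we have $|1+\kappa\zeta^{2}|^{2}=4\kappa(1+\cos^{2}\theta)$, and so
\[
\omega_{\kappa}=\frac{2\sqrt2}{1+\cos^{2}\theta},\qquad
\frac{4\kappa}{1-\kappa}\cdot\frac{\zeta}{1+\kappa\zeta^{2}}=\frac{\sqrt2\cos\theta+i\sin\theta}{1+\cos^{2}\theta}.
\]
If $F$ is holomorphic near the closed disc, then $N\,\im F=-\frac{d}{d\theta}\re F$ on the circle. Hence
\[
NS+\sin\theta=-2\sqrt2\,\frac{d}{d\theta}\,\frac{\cos\theta}{1+\cos^{2}\theta}=\frac{2\sqrt2\sin^{3}\theta}{(1+\cos^{2}\theta)^{2}}=\omega_{\kappa}S .
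\]
This is \eqref{e:gs}, so $\Poin(\nu_{2})\ge\rho$. The reverse inequality again follows from \eqref{e:pt}, since
\[
q_{\nu_{2}}(1)=\frac{\rho}{2\pi}\int_{-1}^{1}\Big(1+\frac{2x}{1+x^{2}}\Big)\frac{dx}{\sqrt{1-x^{2}}}=\frac\rho2 .\qedhere
\]
\end{enumerate}
\end{proof}

\section{Khintchine Inequality}\label{s:kh}

From now on $M$ is a von Neumann algebra with a faithful normal tracial state $\tau$, and $X=(X_{1},\dots,X_{n})$ is a tuple of self-adjoint elements of $M$, not all scalar. The free difference quotients of a monomial $m$ in noncommuting indeterminates $t_{1},\dots,t_{n}$ are $\partial_{i}m=\sum_{m=m_{1}t_{i}m_{2}}m_{1}\otimes m_{2}$. We denote by $\Poin(X)$ the largest $\rho$ such that, for every polynomial $P$,
\begin{equation}\label{e:PX}
\rho\,\|P(X)-\tau(P(X))\|_{2}^{2}\le\En_{X}(P):=\sum_{i=1}^{n}\|\partial_{i}P(X)\|_{L^{2}(\tau\otimes\tau)}^{2}.
\end{equation}
For $n=1$ this is the Poincar\'e constant of the distribution of $X_{1}$. Voiculescu's inequality (see \cite{Da} and \cite[Section 3]{CFM}) states that
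\begin{equation}\label{e:V}
\Poin(X)\ge\frac{1}{2n\max_{i}\|X_{i}\|^{2}} .
\end{equation}
The next theorem goes in the opposite direction. Applying a scalar Poincar\'e inequality to each entry of a matrix is an idea used by Huang and Tropp \cite{HT} for classical random matrices. We apply it to the resolvent.

\begin{theorem}[Khintchine inequality]\label{t:4}
For all bounded self-adjoint operators $a_{1},\dots,a_{n}$ on a Hilbert space, we have in the spatial tensor norm
\[
\Big\|\sum_{i=1}^{n}a_{i}\otimes\big(X_{i}-\tau(X_{i})\big)\Big\|\le\frac{1+\pi/2}{\sqrt{\Poin(X)}}\,\Big\|\sum_{i=1}^{n}a_{i}^{2}\Big\|^{1/2}.
\]
The constant $1+\pi/2$ cannot be replaced by one smaller than $5/2$, even for $n=1$ and $a_{1}=1$.
\end{theorem}

\begin{proof}
If $X_{1}$ has distribution $\nu_{1}$, then $\|X_{1}-\tau(X_{1})\|=5/4$ and $\Poin(X_{1})=4$. This proves the last assertion.

Compressing by finite rank projections does not increase $\|\sum a_{i}^{2}\|$, so we may assume that the $a_{i}$ are $k\times k$ matrices. We normalize so that $\tau(X_{i})=0$, $\Poin(X)=1$ and $\sum a_{i}^{2}\le1$. Let $Y=\sum a_{i}\otimes X_{i}$ and $E=\mathrm{id}\otimes\tau$, and for $\im z>0$ set
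\[
R=(z-Y)^{-1},\qquad G(z)=E[R],\qquad A(z)=E[R^{*}R]=E[RR^{*}].
\]
Let $Y_{1},Y_{2}\in M_{k}(\C)\otimes M\,\bar\otimes\,M$ be the copies of $Y$ which use the first and the second factor $M$, and let $R_{1},R_{2}$ be their resolvents at $z$. With $\partial_{i}$ acting on each entry, we have $\partial_{i}Y^{m}=\sum_{j<m}Y_{1}^{j}a_{i}Y_{2}^{m-1-j}$. Hence for a polynomial $f$ of one variable,
\[
\partial_{i}f(Y)=\frac{1}{2\pi \mathrm{i}}\oint f(w)(w-Y_{1})^{-1}a_{i}(w-Y_{2})^{-1}dw ,
\]
where the contour is a rectangle surrounding the spectrum of $Y$ and leaving $z$ outside. By Runge's theorem we can let $f$ tend to $r_{z}$ uniformly on the closed rectangle. Then $f(Y)\to R$ and $\partial_{i}f(Y)\to R_{1}a_{i}R_{2}$ in norm.

For $\xi\in\C^{k}$, apply \eqref{e:PX} to the $k$ entries of $f(Y)\xi$, add the results and pass to the limit. Since $\xi$ is arbitrary, we obtain the matrix inequality
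\[
A-G^{*}G\le\sum_{i}(\mathrm{id}\otimes\tau\otimes\tau)\big[R_{2}^{*}a_{i}R_{1}^{*}R_{1}a_{i}R_{2}\big]
=E\Big[R^{*}\Big(\sum_{i}a_{i}Aa_{i}\Big)R\Big]\le\|A\|\,A .
\]
Fix $\theta\in(0,\pi)$ and put $\alpha(s)=\|A(se^{i\theta})\|$ and $\gamma(s)=\|G(se^{i\theta})\|$ for $s>0$. Note that $\gamma>0$, because $\im G=-(\im z)A$. Evaluating the matrix inequality at a top eigenvector of $A$ gives
\begin{equation}\label{e:quad}
\alpha-\alpha^{2}\le\gamma^{2}.
\end{equation}
Moreover $G'=-E[R^{2}]$ has norm at most $\|A\|$, by the Cauchy-Schwarz inequality for $E$. So $\gamma$ is locally Lipschitz and $|\gamma'|\le\alpha$ almost everywhere.

As $s\to\infty$ we have $\alpha\to0$ and, since $E[Y]=0$, $\gamma=s^{-1}+O(s^{-3})$. Let $(s_{0},\infty)$ be the largest half-line in $(0,\infty)$ on which $\gamma<1/2$. There $\alpha\ne1/2$ by \eqref{e:quad}. By continuity $\alpha<1/2$, and then
\begin{equation}\label{e:branch}
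\alpha\le\frac{1-\sqrt{1-4\gamma^{2}}}{2}\qquad\text{on }(s_{0},\infty).
\end{equation}
On $(0,1/2]$ define
\[
Z(\gamma)=\frac{1+\sqrt{1-4\gamma^{2}}}{2\gamma}+\arcsin(2\gamma),\qquad\text{so that}\quad Z'(\gamma)=-\frac{2}{1-\sqrt{1-4\gamma^{2}}} .
\]
By \eqref{e:branch}, $Z(\gamma(s))-s$ is nonincreasing on $(s_{0},\infty)$. It tends to $0$ at infinity, because $Z(\gamma)=1/\gamma+O(\gamma)$. Hence $s\le Z(\gamma(s))$. If $s_{0}>0$, then $\gamma(s_{0})=1/2$, so in all cases $s_{0}\le Z(1/2)=1+\pi/2$.

Let $\mu$ be the distribution of $Y$ for the faithful state $\mathrm{tr}\otimes\tau$, where $\mathrm{tr}$ is the normalized trace. We have shown that $q_{\mu}(z)=\mathrm{tr}\,A(z)<1/2$ whenever $\im z>0$ and $|z|>1+\pi/2$. By \eqref{e:unb}, $\|Y\|\le1+\pi/2$.
\end{proof}

The operator coefficients detect the dependence on $n$ in Voiculescu's inequality.

\begin{corollary}
If $M$ is hyperfinite and the $X_{i}$ are centered, then
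\[
\Poin(X)\le\Big(1+\frac\pi2\Big)^{2}\,\frac{\|\sum_{i}X_{i}^{2}\|}{\big(\sum_{i}\tau(X_{i}^{2})\big)^{2}} .
\]
If in addition $X_{i}^{2}=1$ for all $i$, then $\frac{1}{2n}\le\Poin(X)\le\frac{7}{n}$.
\end{corollary}

\begin{proof}
The trace of a hyperfinite algebra is amenable, which means that $|\sum\tau(x_{i}y_{i})|\le\|\sum x_{i}^{op}\otimes y_{i}\|$ for all finite families in $M$ (see \cite[Section 6.2]{BO}). Apply Theorem \ref{t:4} with $a_{i}=X_{i}^{op}$. The lower bound is \eqref{e:V}.
\end{proof}

\section{Dimension Free Concentration}\label{s:conc}

In this last section we extend Theorem \ref{t:2} to several variables and prove a converse. Free copies take the place of the product measures in \cite{GRS}.

\begin{definition}\label{d:1}
For a polynomial $Q$ let
\[
\Lip_{X}(Q)=\Big\|\sum_{i}\partial_{i}Q(X)\,\partial_{i}Q(X)^{*}\Big\|^{1/2},
\]
where the product and the norm are those of $M\,\bar\otimes\,M^{op}$. Let $X^{[N]}=(X^{(1)},\dots,X^{(N)})$ be the $nN$-tuple formed by $N$ free copies of $X$. We write $\Delta(X)$ for the supremum of the diameter of the spectrum of $Q(X^{[N]})$, over all $N\ge1$ and all self-adjoint polynomials $Q$ with $\Lip_{X^{[N]}}(Q)\le1$.
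\end{definition}

For one variable, $\Lip_{X}(Q)$ is the maximum of $|DQ(x,y)|$ over $x,y$ in the spectrum. In general it dominates the seminorm defined by the carr\'e du champ, which is the one used in the Gaussian concentration bound of \cite{DW}. We make no claim about that smaller seminorm.

\begin{theorem}\label{t:5}
\begin{enumerate}
\item For every tuple $X$ as in Section \ref{s:kh},
\[
16\le\Poin(X)\,\Delta^{2}(X)\le8\sqrt2\,e^{\pi/4}.
\]
\item Standard semicircular systems give equality on the left. The constant on the right cannot be taken smaller than $16/(4\sqrt2-5)$.
\end{enumerate}
\end{theorem}

We need the tensorization property. It is a routine consequence of the structure of free products, and we include the argument for completeness.

\begin{proposition}\label{p:2}
$\Poin(X^{[N]})\ge\Poin(X)$ for every $N$.
\end{proposition}

\begin{proof}
We omit the evaluation at $X^{[N]}$ from the notation. For a word $J=j_{1}\cdots j_{m}$ in $\{1,\dots,N\}$ with distinct consecutive letters, let $\mathcal{P}_{J}$ be the span of the products $p_{1}\cdots p_{m}$, where $p_{k}$ is a centered polynomial in the $j_{k}$-th copy. Let $H_{J}$ be its closure in $L^{2}$, with $H_{\emptyset}=\C$. By freeness the spaces $H_{J}$ are mutually orthogonal, and multiplication identifies $H_{j_{1}}\otimes\dots\otimes H_{j_{m}}$ with $H_{J}$.

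Write $Q=c+\sum_{J\ne\emptyset}Q_{J}$ with $Q_{J}\in\mathcal{P}_{J}$, and differentiate in a variable of the $j$-th copy. The Leibniz rule gives one term for each factorization $J=J'jJ''$, and this term lies in
\[
(H_{J'}\oplus H_{J'j})\otimes(H_{J''}\oplus H_{jJ''}).
\]
For fixed $j$ these spaces are mutually orthogonal, since $J'$ does not end with $j$ and $J''$ does not begin with $j$. So we can only decrease the energy by keeping just the terms with $J'=\emptyset$.

For $J=jJ''$, write $Q_{J}=\sum_{\beta}p_{\beta}v_{\beta}$ with $p_{\beta}\in\mathcal{P}_{j}$ and with $v_{\beta}\in\mathcal{P}_{J''}$ mutually orthogonal in $L^{2}$. The terms kept for this $J$ contribute
\[
\sum_{\beta}\En_{X}(p_{\beta})\|v_{\beta}\|_{2}^{2}\ge\Poin(X)\sum_{\beta}\|p_{\beta}\|_{2}^{2}\|v_{\beta}\|_{2}^{2}=\Poin(X)\,\|Q_{J}\|_{2}^{2}.
\]
Summing over $J$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:5}]
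\begin{enumerate}
\item Let $Q$ be as in Definition \ref{d:1}, and let $\mu$ be the distribution of $Y=Q(X^{[N]})$. For a polynomial $f$ of one variable, the Leibniz rule gives, after evaluation at $X^{[N]}$,
\begin{equation}\label{e:chain}
\partial_{i}(f\circ Q)=T_{f}\,\partial_{i}Q,\qquad\text{where }T_{f}=Df(Y\otimes1,1\otimes Y^{op}).
\end{equation}
Hence
\[
\En_{X^{[N]}}(f\circ Q)=(\tau\otimes\tau)\Big(T_{f}^{*}T_{f}\sum_{i}\partial_{i}Q\,(\partial_{i}Q)^{*}\Big)\le\|T_{f}\|_{2}^{2}=\En_{\mu}(f).
\]
By Proposition \ref{p:2}, $\Poin(\mu)\ge\Poin(X)$. The support of $\mu$ is the spectrum of $Y$, so Theorem \ref{t:2} gives the upper bound.

For the lower bound we use the central limit theorem, as is done classically in \cite{GRS}. Let $P$ be self-adjoint with $\tau(P(X))=0$, and put $Q_{N}=N^{-1/2}\sum_{j\le N}P(t^{(j)})$. Then
\[
\Lip_{X^{[N]}}(Q_{N})^{2}=\Big\|\frac1N\sum_{j\le N}\Gamma_{j}\Big\|,
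\]
where $\Gamma_{j}$ is the $j$-th copy of $\Gamma=\sum_{i}\partial_{i}P(X)\,\partial_{i}P(X)^{*}$. The element $\Gamma-\En_{X}(P)\,1\otimes1$ is a finite sum of tensors $u\otimes v$ in which $u$ or $v$ is centered. For such a tensor, the usual proof of Voiculescu's norm inequality \cite{Vo} gives
\begin{equation}\label{e:lln}
\Big\|\sum_{j\le N}u_{j}\otimes v_{j}\Big\|\le2\sqrt N\,\|u\|\,\|v\| .
\end{equation}
Indeed, suppose that $\tau(u)=0$, the other case being symmetric. Let $e_{j}$ be the projection of the free product Hilbert space onto the words beginning with $j$. Then $u_{j}=e_{j}u_{j}+(1-e_{j})u_{j}e_{j}$. As the $e_{j}$ are mutually orthogonal, each of the two resulting sums has norm at most $\sqrt N\|u\|\|v\|$.

By \eqref{e:lln}, $\Lip_{X^{[N]}}(Q_{N})^{2}\to\En_{X}(P)$. By the free central limit theorem, the distribution of $Q_{N}(X^{[N]})$ converges to a semicircular law whose support has length $4\|P(X)\|_{2}$. Therefore
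\[
16\,\|P(X)\|_{2}^{2}\le\Delta^{2}(X)\,\En_{X}(P).
\]
Both sides are additive over the real and imaginary parts of a general centered $P$. For the energy, this is because the antiunitary map $a\otimes b\mapsto b^{*}\otimes a^{*}$ fixes the derivatives of self-adjoint polynomials. The lower bound follows.

\item If $X$ is a single variable with distribution $\nu_{2}$, then $\Delta(X)\ge2$, and Theorem \ref{t:3} gives the second assertion.

Let $S$ be a standard semicircular system, so that $\Poin(S)=1$ by \cite{Bi03}. Free copies of $S$ form another such system. It is therefore enough to show that $\|Y\|\le2$ when $Y=Q(S)$ is centered, $Q=Q^{*}$ and $\Lip_{S}(Q)\le1$.

We use the Ornstein-Uhlenbeck construction of a Stein kernel (compare \cite{Ce}). The following facts are standard (see \cite{BS}). The number operator $\mathcal{N}=\sum\partial_{i}^{*}\partial_{i}$ preserves polynomials, the maps $e^{-t\mathcal{N}}$ are unital and completely positive, and
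\[
\partial_{i}e^{-t\mathcal{N}}=e^{-t}\big(e^{-t\mathcal{N}}\otimes e^{-t\mathcal{N}}\big)\partial_{i}.
\]
So the polynomial $F=\int_{0}^{\infty}e^{-t\mathcal{N}}Q\,dt$ satisfies $\mathcal{N}F=Q$ and $\Lip_{S}(F)\le1$. By \eqref{e:chain}, for real polynomials $f$,
\[
\tau(Yf(Y))=(\tau\otimes\tau)\Big(T_{f}\sum_{i}\partial_{i}Q\,(\partial_{i}F)^{*}\Big)\le(\tau\otimes\tau)(|T_{f}|).
\]
Take $f(x)=(x+c)^{k}$ with $c\ge\|Y\|$, so that $T_{f}\ge0$. The nonnegative numbers $m_{k}=\tau((Y+c)^{k})$ then satisfy
\[
m_{k+1}\le c\,m_{k}+\sum_{i+j=k-1}m_{i}m_{j}.
\]
For a standard semicircular variable this recursion holds with equality. By induction $m_{k}\le(c+2)^{k}$, whence $Y\le2$. The same argument applies to $-Y$. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Two exact values are left open. The best upper constants in Theorems \ref{t:2} and \ref{t:5} coincide, by the proof above, and lie in $[16/(4\sqrt2-5),\,8\sqrt2\,e^{\pi/4}]$. The best constant in Theorem \ref{t:4} lies in $[5/2,\,1+\pi/2]$.
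\end{remark}

\end{document}
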